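# Consensus on $SO(3)$ for Fixed Quasi-Strongly Connected Topologies: The Exact Radius in Absolute Axis-Angle and Rodrigues Coordinates

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how far strong connectivity can be relaxed for a control law of Thunberg, Goncalves and Hu, in which the angular velocities are weighted differences of local coordinates of the absolute rotations. Let the graph be fixed and quasi-strongly connected, and let $m$ be the length of the longest directed cycle among the agents that are not centers. For the Axis-Angle Representation, the Rodrigues Parameters and the Modified Rodrigues Parameters, consensus is reached for all positive weights and all initial rotations within angle $q<\pi$ of the identity if and only if $mq\le 2\pi$. Only the centers need to obey the bound, while the other agents may start anywhere in the chart. For the other local representations in the same class, the criterion is proved when $m\le 2$ and when $m$ is sufficiently large. For the three named representations, the radius persists under switching if there is a single leader, the weights among the followers are balanced, and a uniform connectivity condition holds. Finally, on a fixed strongly connected graph, the corresponding law on $SE(3)$ reaches consensus for all weights and all initial rotation angles below $\pi/2$ if and only if no directed cycle has length five or more.

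## 1 Introduction

This work concerns the kinematic control law
$$\omega_i=\sum_j a_{ij}(y_j-y_i),$$
where $\omega_i$ is the angular velocity of a rigid body and $y_i\in\mathbb R^3$ is a local representation of its rotation. It is the linear consensus protocol, applied with no compensation for the geometry of $SO(3)$. Thunberg, Goncalves and Hu [1, Prop. 11], extending [2], show that it synchronizes the rotations from anywhere in the chart if the graph is uniformly strongly connected.

Strong connectivity excludes every network with a leader, such as a group of spacecraft that shall align with one of its members. In Euclidean space a rooted spanning tree is enough. The five-agent simulations in [1] converge under this weaker assumption too, but no result there covers it for this law.

Other laws are known to work with a spanning tree. They use relative rotations [1,2], the inverse of the kinematic Jacobian [1], or multiplicative quaternion errors [3]. Leader-follower designs on undirected trees are given in [4]. On spheres, directed graphs have recently been shown to admit attracting rotating solutions [5]. These results do not say when the uncompensated law above follows a leader.

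We answer this question for fixed graphs with arbitrary weights. Let $m\geq 3$ be the length of the longest directed cycle of followers. For the Axis-Angle Representation and the two kinds of Rodrigues Parameters, the followers converge from anywhere in the chart if the leading agents settle within angle $2\pi/m$ of the identity. Beyond that angle, the same graph has weights for which almost every initial state of the followers fails. For any other representation in the class of [1], the same holds for large $m$.

The failure is a linear phenomenon. Critical angles for linear consensus with rotated couplings are known [6,7,8], and Kellogg and Stephens [9] relate the eigenvalues of a nonnegative matrix to its longest cycle. Our main contribution is the converse: the worst-case linear threshold is also the global threshold of the nonlinear system, with the critical angle included.

The proof constructs functions on $SO(3)$ whose body-frame gradients are $m$-cyclically monotone in the chart. The linear model is Asplund's observation [10] that a planar rotation by at most $\pi/m$ is $m$-cyclically monotone. Decomposition into short cycles is a standard tool for non-reversible Markov chains [11]. At the critical angle the linear inequality has no margin, so the nonlinear terms must be arranged to have a favorable sign.

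Section 2 collects the preliminaries, and Section 3 states the problem. Section 4 contains the main theorem, an extension to switching topologies, and an explicit periodic solution. Section 5 treats a law on $SE(3)$ and shows that [1, Prop. 8] needs an additional assumption.

## 2 Preliminaries

### 2.1 Local representations for the rotations

There are $n$ agents, and agent $i$ has the rotation $R_i\in SO(3)$. We write $|\cdot|$ for the Euclidean norm and $\widehat y$ for the matrix with $\widehat y x=y\times x$. The open and closed geodesic balls of radius $q$ around the identity are $B_q(I)$ and $\bar B_q(I)$.

As in [1], a *local representation* maps a rotation in $B_r(I)$, $r\le\pi$, with angle $\theta$ and axis $u$ to
$$y=g(\theta)u .$$
Here $g$ is odd and analytic on $(-r,r)$, with $g'>0$. We call the following three representations *principal*. They all have $r=\pi$.

- The Axis-Angle Representation, $g(\theta)=\theta$.
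- The Rodrigues Parameters, $g(\theta)=\tan(\theta/2)$.
- The Modified Rodrigues Parameters, $g(\theta)=\tan(\theta/4)$.

The other examples in [1] are $g(\theta)=\sin(\theta/2)$ with $r=\pi$, and $g(\theta)=\sin\theta$ with $r=\pi/2$.

### 2.2 Kinematics

The equation $\dot R=R\widehat\omega$ gives (see [1, Sec. 2.3])
$$\dot\theta=u^T\omega,\qquad \dot u=\tfrac12\cot(\theta/2)(I-uu^T)\omega+\tfrac12u\times\omega .$$
Hence $\dot y=M(y)\omega$, where
$$M(y)=\alpha(\tau)I+\tfrac12\widehat y+\beta(\tau)yy^T,\qquad \tau=|y|^2, \tag{1}$$
$$\alpha=\tfrac12g(\theta)\cot(\theta/2),\qquad \alpha+\beta\tau=g'(\theta).$$
The functions $\alpha$ and $\beta$ are analytic in $\tau$, also at $\tau=0$. The symmetric part of $M$ is positive definite, and $M(y)^Ty=g'(\theta)y$.

For a distinguished rotation $R_*$ with angle $\theta_*>0$ and axis $e$, we write
$$\phi=\theta_*/2,\quad \rho=g(\theta_*),\quad c=\rho e,\quad \alpha_*=\alpha(\rho^2),\quad\beta_*=\beta(\rho^2).$$
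Then
$$\alpha_*=\tfrac\rho2\cot\phi . \tag{2}$$
The eigenvalues of $M(c)$ are $g'(\theta_*)$ and $\alpha_*\pm\mathrm i\rho/2$. Their arguments are $0$ and $\pm\phi$.

### 2.3 Connectivity

The agents are the nodes of a directed graph $\mathcal G$ without self-loops. An edge $(i,j)$ means that agent $i$ uses the state of agent $j$. The weight $a_{ij}$ is positive on edges and zero otherwise. The graph Laplacian is $L$. A cycle is always directed and has distinct nodes.

**Definition 1.** A node is a *center* if every other node has a directed path to it. The graph is *quasi-strongly connected* if it has a center, and *strongly connected* if all nodes are centers.

**Definition 2.** In a quasi-strongly connected graph, the nodes that are not centers are *followers*. The number $m(\mathcal G)$ is the greatest length of a cycle of followers, or $0$ if there is no such cycle.

The centers form a strongly connected component that no edge leaves. Every other component has an outgoing edge.

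We use two standard facts about a strongly connected component $\mathcal C$. First, there are numbers $\zeta_i>0$ such that the weights $\zeta_ia_{ij}$ are *balanced* on $\mathcal C$:
$$\sum_{j\in\mathcal C}\zeta_ia_{ij}=\sum_{j\in\mathcal C}\zeta_ja_{ji}\quad\text{for all } i\in\mathcal C .$$
Second, balanced weights are a positive combination of cycles, as one sees by removing one cycle at a time. Thus there are cycles $C$ in $\mathcal C$ and numbers $\kappa_C>0$ with
$$\zeta_ia_{ij}=\sum_{C\ni(i,j)}\kappa_C\qquad (i,j\in\mathcal C). \tag{3}$$

### 2.4 Cyclic sequences

For scalar or vector sequences $f,h$ indexed by $k\in\mathbb Z/\ell\mathbb Z$, define
$$\Delta f_k=f_{k+1}-f_k,\qquad [f,h]=\sum_k f_k^T(h_k-h_{k+1}),$$
$$\|f\|^2=[f,f]=\tfrac12\sum_k|\Delta f_k|^2 .$$
The form $[\cdot,\cdot]$ is bilinear and is unchanged when a constant is added to either argument. It is not symmetric in general. The next lemma is a version of the linear facts in [9,10,11].

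**Lemma 3.** *Suppose $\ell\ge2$ and $0<\phi\le\pi/\ell$. Then*
$$|[f,h]|\le\frac{\|f\|\,\|h\|}{\sin\phi}. \tag{4}$$
*If all $z_k\in\mathbb R^3$ are orthogonal to a unit vector $e$, then*
$$|[e\times z,z]|\le\cot\phi\,\|z\|^2. \tag{5}$$

*Proof:* The unitary discrete Fourier transform diagonalizes $h\mapsto-\Delta h$, with eigenvalues $\lambda_j=1-\exp(2\pi\mathrm ij/\ell)$. The nonzero ones satisfy $|\arg\lambda_j|\le\pi/2-\pi/\ell$. Therefore
$$|\lambda_j|\le\frac{\operatorname{Re}\lambda_j}{\sin\phi},\qquad |\operatorname{Im}\lambda_j|\le\cot\phi\,\operatorname{Re}\lambda_j .$$
In terms of the Fourier coefficients, $\|f\|^2=\sum_j\operatorname{Re}\lambda_j|\tilde f_j|^2$, so (4) follows from the Cauchy–Schwarz inequality. For (5), identify $e^\perp$ with $\mathbb C$ so that $e\times z=\mathrm iz$. Then $[e\times z,z]=\sum_j\operatorname{Im}\lambda_j|\tilde z_j|^2$. ∎

## 3 Consensus and kinematic control laws

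The rotations *reach consensus* if $R_i(t)-R_j(t)\to0$ for all $i,j$. Throughout, they start in $B_r(I)$. Our main object is control law (11) of [1],
$$\omega_i=\sum_ja_{ij}(y_j-y_i),\qquad \dot y_i=M(y_i)\omega_i. \tag{6}$$
With $\tau_i=|y_i|^2$, it gives
$$\dot\tau_i=g'(\theta_i)\sum_ja_{ij}\left(\tau_j-\tau_i-|y_j-y_i|^2\right). \tag{7}$$
Thus $\max_i\tau_i$ does not increase, even if the graph switches. Solutions exist for all positive times, and $(\bar B_q(I))^n$ is forward invariant for each $q<r$.

The problem is to find, for a given graph, all $q$ such that consensus is reached from $(\bar B_q(I))^n$ regardless of the weights.

We also consider control law (9) of [1]. There agent $i$ has a translation $T_i\in\mathbb R^3$, and
$$G_i=\begin{bmatrix}R_i&T_i\\0&1\end{bmatrix},\qquad \dot G_i=G_i\sum_ja_{ij}\left(G_j-G_i+G_i^{-1}-G_j^{-1}\right). \tag{8}$$
Consensus on $SE(3)$ requires in addition that $T_i-T_j\to0$ for all $i,j$.

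## 4 Results for the rotation control law

### 4.1 Fixed topologies

The centers evolve independently of the followers, and they synchronize by [1, Prop. 11]. We need them to converge to a point. This is stated in [1] without proof, so a proof is included below.

**Proposition 4.** *Suppose $\mathcal G$ is fixed and quasi-strongly connected, and (6) is used. Then the centers converge to a common constant rotation $R_*$. Its angle $\theta_*$ is at most the largest initial angle of a center.*

**Theorem 5.** *For every local representation there is a constant $\theta_g\in(0,2\pi/3]$, equal to $2\pi/3$ for the principal representations, with the following property. Suppose $\mathcal G$ is fixed and quasi-strongly connected, $m=m(\mathcal G)$, and (6) is used.*

1. *If $m\le2$, all rotations converge to $R_*$, for all weights and all initial rotations in $B_r(I)$.*
2. *If $m\ge3$, the same holds for every solution with $\theta_*\le\min\{2\pi/m,\theta_g\}$.*
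3. *Suppose $m\ge3$ and the centers start at a common rotation with angle $\theta_*\in(2\pi/m,r)$. Then there are weights on $\mathcal G$ for which consensus fails for almost all initial rotations of the followers.*

Proposition 4 and Theorem 5 immediately give the exact radius.

**Corollary 6.** *Let $\mathcal G$ be fixed and quasi-strongly connected, let $m=m(\mathcal G)$, and let $0<q<r$. Suppose the representation is principal, or $m\le2$, or $m\ge2\pi/\theta_g$. Then (6) reaches consensus for all weights and all initial rotations in $\bar B_q(I)$ if and only if*
$$mq\le2\pi .$$
*In particular, a principal representation has this property on all fixed quasi-strongly connected graphs with $n$ nodes if and only if $(n-1)q\le2\pi$.*

To prove the theorem we introduce the following functions.

**Definition 7.** Let $\mathcal D$ be a closed ball around $0$ in the chart, and let $c\in\mathcal D$. A continuously differentiable function $\Phi$ on $\mathcal D$ is an *$m$-cyclic storage function for $c$* if the map
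$$p(y)=M(y)^T\nabla\Phi(y)$$
satisfies $p(c)=0$, and
$$[p,y]=\sum_kp(y_k)^T(y_k-y_{k+1})>0$$
for every non-constant cyclic sequence in $\mathcal D$ of length at most $m$.

**Proposition 8.** *Suppose the representation is principal, $m\ge3$ and $0<\theta_*\le2\pi/m$. Then there is an $m$-cyclic storage function for $c$ on $\{|y|\le g(2\pi/3)\}$.*

**Proposition 9.** *For every local representation there is $\theta_g>0$ such that, if $m\ge3$ and $0<\theta_*\le\min\{2\pi/m,\theta_g\}$, there is an $m$-cyclic storage function for $c$ on $\{|y|\le|c|\}$.*

These two propositions are proved in Section 4.2. They are used through the following identity, which is a consequence of (3) and (6). For any $\Phi$ and any strongly connected component $\mathcal C$,
$$\frac d{dt}\sum_{i\in\mathcal C}\zeta_i\Phi(y_i)=-\sum_C\kappa_C[p,y]_C-\sum_{i\in\mathcal C,\,j\notin\mathcal C}\zeta_ia_{ij}\,p(y_i)^T(y_i-y_j). \tag{9}$$
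Here $[p,y]_C$ is evaluated on the states along the cycle $C$.

We also need a standard fact. The argument is the one used in [12].

**Lemma 10.** *Consider a smooth, forward complete system on an open subset of a Euclidean space. Let $\mathcal S$ be a set of equilibria, at each of which the Jacobian has an eigenvalue with positive real part. Then the initial states whose solutions converge to a point of $\mathcal S$ form a null set.*

*Proof:* Apply the center-stable manifold theorem [13, Thm. III.7] to the time-one map. Each point of $\mathcal S$ has a neighborhood such that all forward orbits remaining in it lie on a $C^1$ manifold of positive codimension. Countably many of these neighborhoods cover $\mathcal S$. A solution converging to a point of $\mathcal S$ lies on one of the corresponding manifolds at some integer time. Preimages of null sets under the flow maps are null. ∎

*Proof of Proposition 4:* Let $\mathcal C$ be the set of centers, and let $D(t)$ be the diameter of $\{y_i(t):i\in\mathcal C\}$. The function $\Phi_0(y)=\int_0^\theta g$ has $p(y)=y$. By (9),
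$$\frac d{dt}\sum_{i\in\mathcal C}\zeta_i\Phi_0(y_i)=-\tfrac12\sum_{i,j\in\mathcal C}\zeta_ia_{ij}|y_i-y_j|^2 .$$
Hence $D$ is square integrable. It is also Lipschitz, so it tends to zero.

Balance gives $\sum_{i\in\mathcal C}\zeta_i\omega_i=0$. For any fixed center $j$ it follows that
$$\frac d{dt}\sum_{i\in\mathcal C}\zeta_iy_i=\sum_{i\in\mathcal C}\zeta_i\big(M(y_i)-M(y_j)\big)\omega_i=O(D^2).$$
So the weighted mean converges, and all centers converge to its limit. The bound on $\theta_*$ follows from (7). ∎

*Proof of Theorem 5:* For parts 1 and 2, let $\Omega$ be the omega-limit set of a solution. It is compact and consists of complete orbits. Therefore a $C^1$ function has zero time derivative wherever it attains its maximum or minimum over $\Omega$. On $\Omega$ all centers are equal to $c$, the representation of $R_*$.

We first show that
$$|y_i|\le|c|\quad\text{on }\Omega\text{ for all }i. \tag{10}$$
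Choose an agent $i$ and a point of $\Omega$ for which $\tau_i$ is as large as possible. There $\dot\tau_i=0$, so (7) forces $y_j=y_i$ for every edge $(i,j)$. Each such $j$ is also a maximizer. Repeating the argument along a path to a center gives (10). If $c=0$ we are done, so assume $c\ne0$.

Order the strongly connected components, with the centers first, so that every edge leaving a component ends in an earlier one. Let $\mathcal C$ be a component of followers, and assume inductively that all agents in earlier components equal $c$ on $\Omega$.

It suffices to find a $C^1$ function $V$ of $(y_i)_{i\in\mathcal C}$ such that, on $\Omega$,
$$\dot V=0\ \Longrightarrow\ y_i=c\text{ for all }i\in\mathcal C. \tag{11}$$
Indeed, the maximum and the minimum of $V$ on $\Omega$ then both equal $V(c,\dots,c)$. So $V$ is constant on $\Omega$, and (11) applies at every point of $\Omega$. By induction, $\Omega=\{(c,\dots,c)\}$.

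*Part 1.* All cycles in (3) have length two, so $\zeta_ia_{ij}=\zeta_ja_{ji}$ on $\mathcal C$. Let
$$V=\tfrac14\sum_{i,j\in\mathcal C}\zeta_ia_{ij}|y_i-y_j|^2+\tfrac12\sum_{i\in\mathcal C,\,j\notin\mathcal C}\zeta_ia_{ij}|y_i-c|^2 .$$
This is a positive definite quadratic form in the vectors $y_i-c$. On $\Omega$ we have $\nabla_{y_i}V=-\zeta_i\omega_i$, and hence
$$\dot V=-\sum_{i\in\mathcal C}\zeta_i\omega_i^TM(y_i)\omega_i .$$
This vanishes only at the critical point of $V$, which proves (11).

*Part 2.* Take $\Phi$ from Proposition 8 or 9, and let $V=\sum_{i\in\mathcal C}\zeta_i\Phi(y_i)$. By (10), all states on $\Omega$ lie in the ball where Definition 7 holds.

In (9), each $[p,y]_C$ is nonnegative. Each term of the last sum contains $p(y_i)^T(y_i-c)$, which is the cyclic sum for the two-point sequence $(y_i,c)$. It is therefore positive unless $y_i=c$. If $\dot V=0$, the states agree along every cycle in (3), hence throughout $\mathcal C$. They equal $c$ at a node with an outgoing edge. This proves (11).

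*Part 3.* The centers remain at $c$, so consensus means that all followers converge to $c$. The Jacobian of the follower system at this equilibrium is $-L_F\otimes M(c)$, where $L_F$ is the principal submatrix of $L$ indexed by the followers.

Give weight $1$ to the edges of a follower cycle of length $m$, and weight $\varepsilon$ to all other edges of $\mathcal G$. As $\varepsilon\to0$, an eigenvalue of $L_F$ tends to $1-\exp(-2\pi\mathrm i/m)$. The product of this limit with $\alpha_*+\mathrm i\rho/2$ has argument
$$\frac\pi2-\frac\pi m+\phi\in\left(\frac\pi2,\pi\right).$$
For small $\varepsilon>0$, the Jacobian thus has an eigenvalue with positive real part, and Lemma 10 applies. ∎

**Remark 11.** The same angle appears under strong connectivity. On a directed ring of $n\ge3$ agents with unit weights, every solution converges to a consensus point by Proposition 4. By the computation in part 3, Lemma 10 applies to all consensus points with angle greater than $2\pi/n$. For almost every initial state, the limit therefore lies in $\bar B_{2\pi/n}(I)$. This includes initial states arbitrarily close to consensus at a distant rotation.

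### 4.2 The storage functions

In both proofs the cyclic sequence has length $\ell\le m$, so $\phi\le\pi/\ell$ and Lemma 3 applies. A function of $y$ also denotes the sequence of its values at the points $y_k$.

*Proof of Proposition 8:* On the interval $0\le\tau\le g(2\pi/3)^2$, we use the following properties, with constants $\gamma,\delta\ge0$:
$$\beta>0,\qquad\beta'\ge0,\qquad\left|\frac{\alpha'}{\beta}+\gamma\right|\le\delta. \tag{12}$$
With $\eta=\beta_*\rho^2$, we also use
$$\frac{\eta(1+2\gamma+2\delta)^2}{\sin^2\phi}\le4\alpha_*+8\eta\left(\gamma-\frac\delta{\sin\phi}\right). \tag{13}$$
Both are verified in Step 3.

*Step 1: the construction.* Write $y-c=z+se$ with $z\perp e$, and define
$$w(\tau)=\frac1{2\beta_*}\int_{\rho^2}^{\tau}\beta(t)\,dt,\qquad\mu=w-\rho s .$$
The function $w$ is convex, with $w(\rho^2)=0$ and $w'(\rho^2)=1/2$. Hence
$$\mu\ge\tfrac12(\tau-\rho^2)-\rho s=\tfrac12|y-c|^2. \tag{14}$$
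Let
$$\Phi(y)=F(\tau)-c^Ty,\qquad F'=\frac{\alpha_*+\beta\,(w+\rho^2)}{2(\alpha+\beta\tau)} .$$
Using (1) and $c^Ty=\rho^2+\rho s$, we obtain
$$p=\Big(\alpha_*(y-c)-\tfrac\rho2\,e\times z\Big)+\beta\mu\,y+(\alpha_*-\alpha)c. \tag{15}$$
In particular, $p(c)=0$.

*Step 2: the cyclic sum.* By (2) and (5), the first term of (15) contributes
$$\alpha_*\big(\|z\|^2+\|s\|^2\big)-\tfrac\rho2[e\times z,z]\ge\alpha_*\|s\|^2 \tag{16}$$
to $[p,y]$.

For the second term, note that
$$2y_k^T(y_k-y_{k+1})=\tau_k-\tau_{k+1}+|\Delta y_k|^2 .$$
Convexity of $w$ gives $\beta_k(\tau_k-\tau_{k+1})\ge2\beta_*(w_k-w_{k+1})$. Since $\mu_k\ge0$,
$$[\beta\mu y,y]\ge\beta_*[\mu,w]+N,\qquad N=\tfrac12\sum_k\beta_k\mu_k|\Delta y_k|^2. \tag{17}$$

For the third term, write $\alpha_*-\alpha=2\beta_*(\gamma w+\chi)$. As a function of $w$, the remainder $\chi$ has derivative $-\alpha'/\beta-\gamma$. By (12),
$$\|\chi\|\le\delta\|w\|\le\delta\big(\|\mu\|+\rho\|s\|\big).$$
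The contribution of this term is
$$2\beta_*\rho\big(\gamma[w,s]+[\chi,s]\big). \tag{18}$$

Add (16)–(18) and substitute $w=\mu+\rho s$. This gives
$$[p,y]-N\ge\beta_*\|\mu\|^2+\beta_*\rho(1+2\gamma)[\mu,s]+(\alpha_*+2\gamma\eta)\|s\|^2+2\beta_*\rho[\chi,s].$$
By (4), the right-hand side is at least
$$\beta_*\|\mu\|^2-\frac{\beta_*\rho(1+2\gamma+2\delta)}{\sin\phi}\|\mu\|\|s\|+\left(\alpha_*+2\eta\Big(\gamma-\frac\delta{\sin\phi}\Big)\right)\|s\|^2 .$$
Condition (13) says that this quadratic form has nonpositive discriminant. Thus $[p,y]\ge N$.

A non-constant cyclic sequence has an index $k$ with $y_k\ne c$ and $y_{k+1}\ne y_k$. By (14), $N>0$ for such a sequence.

*Step 3: verification of (12) and (13).* Recall that $0<\phi\le\pi/3$.

For the *Rodrigues Parameters*, $\alpha=\beta=1/2$ and $\rho=\tan\phi$. Take $\gamma=\delta=0$. Then (13) reads $1/(2\cos^2\phi)\le2$, which holds.

For the *Modified Rodrigues Parameters*, $\alpha=(1-\tau)/4$, $\beta=1/2$ and $\sin\phi=2\rho/(1+\rho^2)$. Take $\gamma=1/2$ and $\delta=0$. Then (13) reads $(1+\rho^2)^2/2\le1+\rho^2$, which holds since $\rho<1$.

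For the *Axis-Angle Representation*, $\alpha=1-\tau\beta$. The partial fraction expansion of the cotangent gives
$$\beta(\tau)=\sum_{j\ge1}\frac2{4\pi^2j^2-\tau},\qquad\beta(0)=\frac1{12},\qquad\beta'(0)=\frac1{720}.$$
For $0\le\tau\le4\pi^2/9$, each denominator is at least $8/9$ of its value at zero. Hence $\beta\ge1/12$ and $0<\beta'\le(9/8)^2/720$, and so
$$1\le-\frac{\alpha'}\beta=1+\frac{\tau\beta'}\beta\le1+\frac{3\pi^2}{320}<1.1 .$$
Thus (12) holds with $\gamma=1.05$ and $\delta=0.05$.

Now $\eta=1-\phi\cot\phi$ and $\alpha_*=1-\eta$, so (13) is equivalent to
$$10.24+0.4\sin\phi\,(1-\sin\phi)\le4\sin^2\phi\,(1+1/\eta). \tag{19}$$
The left-hand side is at most $10.34$. Since $\eta=4\phi^2\beta(4\phi^2)$, we have $d\eta/d\phi\ge2\eta/\phi$. The logarithmic derivative of the right-hand side is therefore
$$2\cot\phi-\frac{d\eta/d\phi}{\eta(1+\eta)}\le\frac2\phi\left(1-\eta-\frac1{1+\eta}\right)<0 .$$
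So the right-hand side is smallest at $\phi=\pi/3$. There $\eta=1-\pi/(3\sqrt3)<0.4$, and its value exceeds $10.5$. This proves (19). ∎

For the Rodrigues Parameters the construction gives
$$\Phi(y)=\tfrac14|y|^2+\tfrac14(1+|c|^2)\log(1+|y|^2)-c^Ty .$$

The proof above needs $\beta>0$, which fails for $g(\theta)=\sin(\theta/2)$ and $g(\theta)=\sin\theta$. The next construction does not depend on the sign of $\beta$.

*Proof of Proposition 9:* Assume $\theta_*\le r/2$. Below, $K$ denotes constants that depend only on $g$, and not on $\theta_*$, $m$ or $\ell$.

Write $y=\rho Y$ and $Y=(1-\sigma)e+z$, with $z\perp e$, and put $\nu=|z|^2$. The condition $|Y|\le1$ becomes
$$0\le\nu\le2\sigma-\sigma^2. \tag{20}$$
Let $b=1-\sigma/8\in[3/4,1]$ and $P=Y-b^2e$. Since $b$ depends only on $e^Ty$, there is a function $\Phi$ with $\nabla\Phi(y)=P/\alpha_*$. By (1) and (2),
$$p=P-\tan\phi\;b^2\,e\times z+\rho^2E,\qquad\alpha_*E=\frac{\alpha-\alpha_*}{\rho^2}P+\beta\,(Y^TP)Y .$$
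Clearly $p(c)=0$.

The functions $\alpha$ and $\beta$ are evaluated at $\rho^2((1-\sigma)^2+\nu)$. Hence $E=E_1z+E_2e$, where $E_1$ and $E_2$ are $K$-Lipschitz functions of $(\sigma,\nu)$ on the convex set (20). Moreover $E_1(0,0)=0$, so $|E_1|\le K\sigma$.

For a cyclic sequence, write $\bar f_k=(f_k+f_{k+1})/2$ and define
$$Q=\sum_k\left(\bar\sigma_k|\Delta z_k|^2+(\Delta\sigma_k)^2\right).$$
By (20), $|\bar z_k|^2\le2\bar\sigma_k$, and $Q=0$ only for constant sequences. We estimate the three terms of $p$ in turn.

A primitive of $b^2$ with respect to $\sigma$ has second derivative at least $-1/4$. Summing its Taylor inequality around the cycle gives $[b^2,\sigma]\ge-\frac14\|\sigma\|^2$. Therefore
$$[P,Y]=\|z\|^2+\|\sigma\|^2+[b^2,\sigma]\ge\|z\|^2+\tfrac34\|\sigma\|^2 .$$
When $\bar\sigma_k>0$,
$$\Delta(bz)_k=\Big(1-\frac{\bar\sigma_k}8\Big)\Delta z_k+\frac{\bar\sigma_k}8\Big(-\frac{\bar z_k\Delta\sigma_k}{\bar\sigma_k}\Big).$$
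Convexity of the squared norm then gives
$$|\Delta(bz)_k|^2\le\Big(1-\frac{\bar\sigma_k}8\Big)|\Delta z_k|^2+\tfrac14(\Delta\sigma_k)^2 .$$
This is trivially true when $\bar\sigma_k=0$. Consequently,
$$[P,Y]\ge\|bz\|^2+Q/16. \tag{21}$$

For the second term,
$$[b^2e\times z,Y]=[e\times bz,bz]+\sum_kb_k\,\Delta b_k\,(e\times\bar z_k)^T\Delta z_k .$$
The last sum is at most $\frac18\sum_k|\Delta\sigma_k|\sqrt{2\bar\sigma_k}\,|\Delta z_k|\le Q$ in absolute value. By (5),
$$\tan\phi\,\big|[b^2e\times z,Y]\big|\le\|bz\|^2+Q\tan\phi. \tag{22}$$

For the third term,
$$[E,Y]=\tfrac12[E_1,\nu]+\tfrac12\sum_kE_{1,k}|\Delta z_k|^2-[E_2,\sigma].$$
We have $(\Delta\nu_k)^2=(2\bar z_k^T\Delta z_k)^2\le8\bar\sigma_k|\Delta z_k|^2$. So $\|\sigma\|^2$, $\|\nu\|^2$, $\|E_1\|^2$ and $\|E_2\|^2$ are all at most $KQ$. By (4) and $|E_{1,k}|\le K\bar\sigma_k$,
$$|[E,Y]|\le KQ/\sin\phi. \tag{23}$$

Combining (21)–(23),
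$$[p,y]=\rho[p,Y]\ge\rho\left(\frac1{16}-\tan\phi-\frac{K\rho^2}{\sin\phi}\right)Q .$$
Since $\rho=g(2\phi)=O(\phi)$, the factor in parentheses is positive whenever $\theta_*$ is at most some $\theta_g\in(0,r/2]$ that depends only on $g$. ∎

### 4.3 Switching topologies

The function $\Phi$ does not depend on the weights, so it can serve several graphs at once.

**Proposition 12.** *Suppose the representation is principal, $m\ge3$, $q\le2\pi/m$, and (6) is used. Let the weighted graph be piecewise constant in time, with values in a finite family. Assume the following.*

1. *In each graph of the family, no edge leaves agent $1$, no cycle is longer than $m$, and $\sum_{j\ge2}a_{ij}=\sum_{j\ge2}a_{ji}$ for all $i\ge2$.*
2. *There are $t_W,t_D>0$ such that, for every $t$, the edges present for a total time of at least $t_D$ during $[t,t+t_W]$ form a quasi-strongly connected graph.*

*If all rotations start in $\bar B_q(I)$, they converge to $R_1$. The statement is false for every $q\in(2\pi/m,\pi)$.*

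*Proof:* Let $c=y_1$. Take $\Phi$ from Proposition 8, or $\Phi=\Phi_0$ if $c=0$, and put $V=\sum_{i\ge2}\Phi(y_i)$. By balance, (3) and (9) hold for each graph with $\mathcal C=\{2,\dots,n\}$ and $\zeta_i=1$.

Hence, for each graph, $-\dot V$ is a continuous nonnegative function on the compact invariant set where $|y_i|\le g(q)$ for all $i$. It vanishes only where $S=\sum_{i,j}a_{ij}|y_i-y_j|$ vanishes. By compactness, for each $\varepsilon>0$ there is a $K_\varepsilon$ such that $S\le\varepsilon-K_\varepsilon\dot V$ for all graphs in the family. Since $V$ converges,
$$\int_t^{t+t_W}S\to0\quad\text{as }t\to\infty .$$
Each $|\dot y_i|$ is bounded by a constant times $S$, so the displacement of every agent within the window tends to zero. It follows that $|y_i(t)-y_j(t)|\to0$ uniformly over the edges in assumption 2. Thus all $y_i$ tend to $c$.

For the last claim, take a fixed ring of $m$ followers with unit weights, each joined to agent $1$ with a small weight. This graph satisfies both assumptions, and the proof of Theorem 5, part 3, applies to it. ∎

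### 4.4 Illustrative example

For the Rodrigues Parameters, the failure can be exhibited in closed form. Take the ring from the preceding proof, with weight $\varepsilon$ on the edges to a leader at $c=\rho e$. Let $\psi=2\pi/m$, and suppose $\theta_*>\psi$. For small $\varepsilon$,
$$h=\tan(\psi/2)+\varepsilon/\sin\psi<\rho .$$
Place follower $k$ at $y_k=he+z_k$, where $z_k\in e^\perp\cong\mathbb C$ and
$$z_{k+1}=\exp(-\mathrm i\psi)z_k,\qquad|z_k|^2=\varepsilon(\rho-h)/\sin\psi .$$
Then (6) gives $\omega_k=\sin\psi\,(|z_k|^2e-hz_k-e\times z_k)$, and $y_k^T\omega_k=0$. Therefore
$$\dot y_k=\tfrac12(\omega_k+y_k\times\omega_k)=-\tfrac12\sin\psi\,(1+|y_k|^2)\;e\times y_k .$$
The followers form a regular polygon that turns around the axis of the leader forever. Such a solution exists for every $\theta_*\in(2\pi/m,\pi)$, whereas Theorem 5 gives convergence at $\theta_*=2\pi/m$.

With $m=4$, $\varepsilon=1$ and $\rho=3$, this is a network of five agents with unit weights. The leader is at $[0,0,3]^T$, and the followers are at
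$$y_k(t)=\big[\cos(3t+k\pi/2),\ -\sin(3t+k\pi/2),\ 2\big]^T .$$

## 5 Results for the control law on $SE(3)$

It is asserted in [1, Prop. 8] that (8) reaches consensus on every fixed strongly connected graph when the rotations start in $B_{\pi/2}(I)$. The proof infers the stability of a Kronecker product from the real parts of the eigenvalues of its factors. The arguments of these eigenvalues also matter, and the exact condition is the following.

**Proposition 13.** *Suppose $\mathcal G$ is fixed and strongly connected. Then (8) reaches consensus on $SE(3)$ for all weights, all initial translations and all initial rotations in $B_{\pi/2}(I)$ if and only if $\mathcal G$ has no cycle of length five or more.*

*Proof:* The rotations obey (6) with $g(\theta)=\sin\theta$ and weights $2a_{ij}$. The translations obey
$$\dot T_i=R_i\sum_ja_{ij}\left((I+R_j^T)T_j-(I+R_i^T)T_i\right). \tag{24}$$
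If all rotations equal $R_*$, the stacked translations satisfy $\dot T=-HT$, where $H=L\otimes(I+R_*)$. The eigenvalues of $I+R_*$ are $2$ and $2\cos\phi\exp(\pm\mathrm i\phi)$.

Suppose there is a cycle of length $\ell\ge5$. Start all rotations at a common $R_*$ with $2\pi/\ell<\theta_*<\pi/2$, and weight this cycle as in the proof of Theorem 5, part 3. Then $-H$ has an eigenvalue with positive real part. Since $H$ vanishes on the consensus subspace, the disagreement grows exponentially for suitable initial translations.

Suppose instead that all cycles have length at most four. By Proposition 4, the rotations converge to some $R_*$ with $\phi<\pi/4$. If $Lx=\lambda x$ with $x\neq0$, then (3) gives
$$\lambda\sum_i\zeta_i|x_i|^2=\sum_C\kappa_C\sum_{(i,j)\in C}\overline{x_i}\,(x_i-x_j).$$
By the diagonalization in the proof of Lemma 3, each inner sum lies in the sector $|\arg|\le\pi/4$. So does $\lambda$. The zero eigenvalue of $L$ is simple. Hence both $-L\otimes M(c)$ and $-H$ are Hurwitz on the range of $L\otimes I$.

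The stacked angular velocities lie in this range and satisfy
$$\dot\omega=-2(L\otimes I)\operatorname{diag}\big(M(y_1),\dots,M(y_n)\big)\,\omega .$$
The coefficient matrix converges to $-2L\otimes M(c)$. Therefore $\omega$ decays exponentially, and so does each $R_i-R_*$.

Equation (24) now has the form $\dot T=(-H+Z(t))T$ with $Z$ decaying exponentially. The matrices $\exp(-tH)$ are bounded and converge to a projection onto the consensus subspace. By Grönwall's inequality $T$ is bounded, and by variation of constants it converges to a point of that subspace. ∎

## Conclusions

For the Axis-Angle Representation and both kinds of Rodrigues Parameters, control law (6) reaches consensus on a fixed quasi-strongly connected graph, for all weights and all initial angles at most $q<\pi$, exactly when $m(\mathcal G)\,q\le2\pi$. The same radius holds for the balanced switching topologies of Proposition 12. For the law (8) on $SE(3)$, the conclusion of [1, Prop. 8] holds for all weights exactly when no cycle is longer than four.

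For the other representations, including $g(\theta)=\sin(\theta/2)$ and $g(\theta)=\sin\theta$, the bound $mq\le2\pi$ is always necessary. Its sufficiency has been proved for $m\le2$ and for $m\ge2\pi/\theta_g$. The finitely many values of $m$ in between are not settled here.
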